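# Which Imitation Filters Are Safe to Iterate?

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantile filtered imitation learning (QFIL) is one of many operators that improve on a behavior policy by imitating its high-value actions. With an exact critic, one step of any of them is safe. We determine which ones remain safe when iterated, among all operators whose weights depend only on the Q values at the current state. Either the operator maximizes over a fixed set of action distributions, and no round lowers the return, or *every* eventually periodic learning curve that starts with an improvement occurs, up to scale, in some finite MDP. In the second case the behavior can be nearly optimal while every iterate after the first is nearly worthless. Exponential weighting is of the second kind, and QFIL is the only threshold filter of the first. We also find, up to a constant factor, how much iterated QFIL can lose when its quantile is inexact.

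## 1 Introduction

Weighted imitation is attractive for offline RL because it seems to have a floor. It copies the data with a preference for better actions, so one expects it to do no worse than the behavior policy. For one step with an exact critic this is true. Many algorithms, however, evaluate the new policy and reweight the same data again. When they fail, the usual explanation is error in the critic.

Brandfonbrener et al. (2021b) introduced QFIL, which keeps the actions whose Q values exceed a fixed quantile at their state. They analyze one step, assume that the quantile is exact, and leave both restrictions to future work. In their antmaze experiments, iteration raises the mean score of QFIL on all six datasets. It does little for exponential weighting, whose umaze score falls from 75.7 to 61.3. This suggests a question: is the quantile just a convenient hyperparameter, or is it what makes a filter safe to iterate?

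We prove that, in the worst case, it is the latter. A single inequality separates the operators that improve monotonically from those that can follow any learning curve (Theorem 1). No continuity is assumed, so the result covers hard filters, and among these only QFIL satisfies the inequality (Theorem 4). For hard filters the failures survive small errors in the critic (Proposition 2), and small step sizes do not restore safety (Proposition 3). Finally, one step of QFIL is safe at any quantile level, whereas a long run needs the level to be accurate to order $(1-\tau)(1-\gamma)^2$ (Theorem 5).

## 2 Setup

We consider finite MDPs with action set $\mathcal A$ and discount $\gamma<1$, and write $H=1/(1-\gamma)$. A policy $\pi$ has values $V^\pi$ and $Q^\pi$, Bellman operator $T^\pi$, and expected return $J(\pi)$.

To isolate the improvement operator, we make evaluation and imitation exact. The offline policy iteration template of Brandfonbrener et al. (2021a) then becomes

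$$\pi_0=\beta,\qquad \pi_{k+1}(\cdot|s)=\Phi\big(Q^{\pi_k}(s,\cdot)\big),\tag{1}$$

where $\beta$ is the behavior and $\Phi(q)$ is the reweighted action distribution for the value vector $q\in\mathbb R^{\mathcal A}$. The sequence $J(\pi_0),J(\pi_1),\dots$ is the *learning curve*.

Until Section 3.4, $\beta$ is one fixed distribution of full support, used at every state. This makes the negative results stronger. The positive results hold with the same proofs when $\beta$ and $\Phi$ vary with the state.

A *goal MDP with prize $R$* has a goal state, an absorbing sink, and finitely many decision states. The goal pays $R$ and leads to the sink. All other rewards are zero, so returns lie in $[0,R]$.

## 3 Our result: a dichotomy for iterated imitation

We first define the operators and state the dichotomy. We then apply it to quantile filters, with exact and with inexact quantiles.

### 3.1 Imitation rules and self-greedy rules

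An *imitation rule* is any map $\Phi$ from $\mathbb R^{\mathcal A}$ to distributions on $\mathcal A$ with the following properties.

1. Adding a constant to $q$ does not change $\Phi(q)$.
2. $\Phi(0)=\beta$.
3. $\langle\Phi(q)-\beta,q\rangle\ge0$ for all $q$, with strict inequality for some $q$.

Any nontrivial reweighting of $\beta$ by a nondecreasing function of the advantage qualifies. By property 3 and the policy improvement theorem, $J(\pi_1)\ge J(\beta)$.

For $t\in[0,1)$, let $F_t(q)$ be obtained by deleting mass $t$ from $\beta$, starting at the lowest values of $q$, and renormalizing. Actions tied at the cut are thinned by a common factor, so that exactly mass $t$ is deleted. QFIL is the rule $F_\tau$.

We call $\Phi$ *self-greedy* if

$$\langle\Phi(w),w\rangle\ge\langle\Phi(u),w\rangle\qquad\text{for all }u,w.\tag{2}$$

In words, the rule never does better when it is given the wrong values. Equivalently, it maximizes $\langle p,w\rangle$ over a fixed set of distributions $p$. For QFIL that set is $\{p:p\le\beta/(1-\tau)\}$. A pair $(u,w)$ for which (2) fails is a *violation*.

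### 3.2 The possible learning curves

Our main result is proved in Appendix B.

**Theorem 1.** *Let $\Phi$ be an imitation rule.*

*(a) If $\Phi$ is self-greedy, then in every MDP the values $V^{\pi_k}$ are nondecreasing in $k$ and converge at rate $\gamma^k$.*

*(b) Otherwise, let $c_0,c_1,\dots$ be any eventually periodic sequence in $(0,1)$ with $c_0<c_1$. For every large enough $R$, and then every $\gamma$ close enough to $1$, there is a goal MDP with prize $R$ in which*

$$J(\pi_k)=Rc_k\qquad\text{for all }k\ge0 .$$

Part (a) is ordinary policy iteration over a restricted set of policies. Part (b) says that one violation, however slight, can be amplified without limit. For any small $\varepsilon>0$ it gives an MDP with

$$J(\beta)=(1-\varepsilon)R,\qquad J(\pi_k)=\varepsilon R\quad\text{for every }k\ge2 .$$

It also gives MDPs in which the return rises for any chosen number of rounds and then collapses for good. The restriction on the first step is needed because $J(\pi_1)\ge J(\beta)$.

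An analysis of fixed points would miss all of this. A fixed point $\pi$ of (1) satisfies $V^\pi\ge T^\beta V^\pi$ by property 3, so it is at least as good as $\beta$. In the examples above the policy keeps changing while its return stays low.

Two extensions, proved in Appendix C, show that the failure needs neither an exact critic nor full steps.

**Proposition 2.** *Suppose that $\Phi$ is locally constant on an open dense set $U$ that is closed under positive scaling, and has a violation with $u,w\in U$. Then Theorem 1(b) holds with $R=1$. Moreover, the MDP can be chosen so that, for some $\varepsilon>0$, arbitrary critic errors of size at most $\varepsilon$ in every round leave the learning curve unchanged.*

**Proposition 3.** *Fix $\omega\in(0,1)$ and replace (1) by $\pi_{k+1}=(1-\omega)\pi_k+\omega\Phi(Q^{\pi_k})$. If $\Phi$ is not self-greedy, there is $k_0=k_0(\Phi,\omega)$ with the following property. For all $n\ge k_0$ and $c_0,\dots,c_n\in(0,1)$ with $c_0<\dots<c_{k_0-1}$, some goal MDP has $J(\pi_k)=Rc_k$ for every $k\le n$.*

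### 3.3 What singles out the quantile

A *threshold filter* is an imitation rule of the form $\Phi(q)=F_{t(q)}(q)$, where $t(q)$ depends only on the pushforward of $\beta$ through $q$. This includes cutting at the mean, at the mean plus a multiple of the standard deviation, or at an expectile, as long as something is kept. A filter that is safe for all behaviors must be safe for uniform ones, and there it has no freedom.

**Theorem 4.** *Let $\beta$ be uniform and let $\Phi$ be a threshold filter. The following are equivalent.*

1. *$\Phi=F_\tau$ for some $\tau\in(0,1)$.*
2. *The learning curve is nondecreasing in every MDP.*
3. *In every MDP, $J(\pi_k)\ge J(\beta)$ for at least one $k\ge2$.*

The proof is in Appendix D. Condition (2) is also easy to check for the rules used in practice.

**Exponential weights.** Let $\Phi(q)\propto\beta e^{\alpha q}$ with $\alpha>0$. For nonconstant $w$, the derivative of $\langle\Phi(\lambda w),w\rangle$ in $\lambda$ is $\alpha$ times a positive variance. Hence $(2w,w)$ is a violation. Clipping the exponentiated advantage at a level above $1$ does not help, because $w$ can be small. Maximizing over a KL ball of fixed radius is self-greedy, so a fixed KL budget is safe to iterate while a fixed temperature is not.

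**The mean filter.** Keep $a$ when $q(a)\ge\langle\beta,q\rangle$. With three equally likely actions, $u=(3,0,0)$ and $w=(3,2,0)$ form a violation. Proposition 2 applies, with $U$ the vectors having no entry equal to their mean.

**Sampled quantiles.** Keep an action if it is among the best $j$ of itself and $M$ fresh samples from $\beta$, breaking ties at random. Then $\Phi(q)$ is the law of a random member of the best $j$ out of $M+1$ samples. In any sample, the best $j$ under $w$ have the largest $w$-average, so this rule is self-greedy for every $M$.

**A misestimated behavior.** Now compute the cut from a model $\hat\beta$ and apply it to data from $\beta$. Take $\beta$ uniform on three actions, $\tau=\frac12$, and $\hat\beta=(\frac13,\frac13+\varepsilon,\frac13-\varepsilon)$ with $0<\varepsilon<\frac16$. When action 1 is best, the filter keeps all of it. It keeps a fraction $1/(2+6\varepsilon)$ of the runner-up if that is action 2, and $1/(2-6\varepsilon)$ if it is action 3. So $u=(1,t,0)$ and $w=(1,0,t)$ form a violation for small $t>0$. Proposition 2 applies, with $U$ the vectors having distinct entries.

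Thus sampling noise in the quantile is harmless, while an arbitrarily small error in $\hat\beta$ can be ruinous over a long enough horizon. We now ask how long.

### 3.4 Inexact quantiles

Let rewards lie in $[0,1]$ and let $\beta$ depend on the state. We call a run of QFIL *$\delta$-inexact* if each round applies, at each state, some filter $F_t$ with $t\in[\tau-\delta,\tau]$, where $0<\delta\le\tau$. For example, a model $\hat\beta$ within total variation $\delta/2$ of $\beta$ at every state, used with nominal level $\tau-\delta/2$, gives such a run. Put

$$\eta=\frac{\delta}{1-\tau+\delta},\qquad \Delta_k=\min\big\{1,\ \eta H\min(k-1,H)\big\}.$$

**Theorem 5.** *Every $\delta$-inexact run satisfies $(1-\gamma)\big(J(\beta)-J(\pi_k)\big)\le\Delta_k$ for all $k\ge1$. Conversely, let $\tau\ge\frac12$, $H\ge15$, $\eta\ge2^{-H}$ and $k\ge2$. Then some $\delta$-inexact run in a deterministic MDP with two actions has*

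$$(1-\gamma)\big(J(\beta)-J(\pi_k)\big)\ge2^{-15}\Delta_k .$$

The proof is in Appendix E. Here $\eta$ bounds the share of the kept data that should have been discarded. One round loses nothing, whatever $\delta$ is. To keep the normalized loss below a small constant, two rounds need $\delta$ of order $(1-\tau)/H$, and $H$ or more rounds need order $(1-\tau)/H^2$. The lower bound chooses the levels adversarially in each round, and we do not claim that a fixed $\hat\beta$ attains it.

## 4 Related work

Weighted imitation operators include MARWIL (Wang et al., 2018), AWAC (Nair et al., 2020) and CRR (Wang et al., 2020). Russo (2026) proves a one-step guarantee for imitating successful trajectories. Wang et al. (2020) interpret tabular CRR as policy iteration. Their binary filter compares with the value of the *current* policy, so it is not a function of $q$ alone and lies outside our class. For unclipped exponential weights the baseline cancels, and Theorem 1 excludes a general improvement guarantee at fixed temperature. Brandfonbrener et al. (2021a) trace the instability of iterative offline RL to evaluation error. Our failures involve no such error.

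The positive direction, Theorem 1(a), is standard. Related results for rank-based backups appear in Littman and Szepesvári (1996) and Singh et al. (2000). Oren et al. (2025) give conditions for convergence to an optimal policy, for operators already assumed to improve on the current one.

The closest negative results are counterexamples for particular operators. Asadi and Littman (2017) show that Boltzmann backups can have several fixed points and can destabilize tabular SARSA. Chan et al. (2022) show that reducing a forward KL objective need not improve a policy. Young and Sutton (2020) show that greedy improvement with an approximate critic can converge to the worst policy. Theorem 1 treats all imitation rules at once, with an exact critic, and prescribes the whole learning curve starting from the behavior.

Two proof ideas are borrowed. Lemma 6 adapts the self-generating sets of Abreu et al. (1990) and the half-space argument in the folk theorem of Fudenberg et al. (1994), with rounds of the algorithm in place of players. Theorem 5 builds on the error bound for approximate policy iteration and its tightness example in Bertsekas and Tsitsiklis (1996, Section 6.2). In our version only the quantile level may be wrong, and the behavior itself has to perform well.

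## 5 A synthetic example

The MDPs in Theorem 1 can be large, but the mechanism is visible with four decision states. Take exponential weights with $\alpha=10$ and $\gamma=0.99$. Unlisted rewards are zero.

| State | Actions | Behavior |
|---|---|---|
| $A$ | end with reward $1$, or wait at $A$ | odds $0.01e^{-5}:1$ |
| $E$ | end with reward $1$, or end with reward $0$ | odds $e^{-5}:1$ |
| $B$ | move to $E$, or wait at $B$ | odds $0.01e^{-5}:1$ |
| start | move to $A$, move to $B$, or end with reward $\frac12$ | $0.1,\ 0.1,\ 0.8$ |

Once the policy finishes promptly at $A$, waiting one step costs almost nothing. The next round therefore returns to the behavior's habit of waiting, and the value of $A$ alternates between high and low. State $B$ does the same one round later. The start state always picks the branch that was good in the previous round and is bad now. Appendix A verifies that

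$$J(\beta)\ge0.4,\qquad J(\pi_k)<0.06\quad\text{for all }k\ge2 .$$

## 6 Discussion

A fixed quantile makes every round optimize over the same set of policies. We have shown that this property is necessary for iterated imitation to be safe, and that no other threshold filter has it. The results are worst-case statements about an unregularized critic, and they do not establish the cause of the antmaze results. For rules that are sensitive to reward scale, the prize $R$ may have to be large. It would be interesting to find the largest product $\alpha R$ for which exponential weighting is safe to iterate in all goal MDPs.

## Appendix A. Details of the example

Let $\sigma$ be the logistic function. A state that takes an action of value $z$ with odds $o$, and otherwise waits, has value $zo/(o+1-\gamma)$. Write $x_k=V^{\pi_k}(A)$, $y_k=V^{\pi_k}(B)$ and $z_k=\gamma V^{\pi_k}(E)$. Then $x_0=\sigma(-5)$, $z_0<0.007$, and $z_k=0.99\sigma(5)\in(0.983,0.984)$ for $k\ge1$. The updates are

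$$x_{k+1}=\sigma(5-9.9x_k),\qquad y_{k+1}=z_{k+1}\,\sigma(-5+10z_k-9.9y_k).$$

Call $[0,0.01]$ low and $[0.97,1]$ high. Both $x_0$ and $y_1$ are low. Since $\sigma(-4.6)<0.01$ and $\sigma(4.7)>0.99$, the first update sends low to high and high to low. So does the second for $k\ge1$. Hence for $k\ge1$ exactly one of $A,B$ is high, the other is low, and they swap in every round.

For $k\ge2$, the start state puts unnormalized weight at least $0.1e^{9.6}$ on the branch that is now low. It puts $0.8e^5$ on the sure reward and at most $0.1e^{0.1}$ on the other branch. Therefore $J(\pi_k)\le0.01+4e^{-4.6}+e^{-9.5}<0.06$. The sure reward alone gives $J(\beta)\ge0.4$.

## Appendix B. Proof of Theorem 1

We use two lemmas. The first builds an MDP from local plans, and the second supplies the plans.

Let $I=\{0,\dots,n\}$. A *plan* lists, for each $k\in I$, a vector $q_k\in\mathbb R^{\mathcal A}$ and an action distribution $p_k$. For each action $a$, define $D_a\in\mathbb R^I$ by

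$$D_a(k)=q_k(a)-\langle p_k,q_k\rangle .$$

The plan *enforces* $\ell\in\mathbb R^I$ if $\ell\cdot D_a<0$ for every $a$. We write $h(\ell)=\max(0,\ell\cdot\mathbf 1)$, and $B(c,r)$ is a closed Euclidean ball.

**Lemma 6 (Realization).** *Let $c\in\mathbb R^I$, $r>0$, and*

$$\Lambda=\{\ell:\ |\ell|=1,\ \ell\cdot c+r\ge h(\ell)\}.$$

*Suppose that every $\ell\in\Lambda$ is enforced by a plan from a family $\mathcal P$. For all large $R$, and then all $\gamma$ near $1$, there is a goal MDP with a plan from $\mathcal P$ at each decision state such that the following holds for every $k\in I$. The policy $\pi^k$ that plays each state's $p_k$ has $J(\pi^k)=Rc_k$, and $Q^{\pi^k}(s,\cdot)$ equals that state's $q_k$ plus a constant.*

*Proof.* We label each state with the vector of values that it will have in the successive rounds.

**Moving inward.** Each plan enforces an open set of vectors, and $\Lambda$ is compact. So finitely many plans suffice, and there are $\kappa,M>0$ such that each $\ell\in\Lambda$ has a plan with $\ell\cdot D_a\le-\kappa$ and $|D_a|\le M$ for all $a$. Put $x_\ell=c+r\ell$. Then

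$$|x_\ell+D_a/R-c|^2\le r^2-2r\kappa/R+M^2/R^2,$$

which is less than $r^2$ for large $R$. Fix such an $R$. There is then $\varepsilon\in(0,r)$ such that, for all $\gamma$ near $1$, every point

$$y_{\ell,a}=(x_\ell+D_a/R)/\gamma$$

lies in $B(c,r-\varepsilon)$.

**Choosing the states.** Let $N$ be a finite $(\varepsilon/r)$-net of $\Lambda$. For each $\ell\in N$, create a decision state with label $x_\ell$ and the plan chosen for $\ell$. Label the goal $\mathbf 1$ and the sink $\mathbf 0$.

The convex hull of the labels contains $B(c,r-\varepsilon)$. To see this, compare support functions in a unit direction $\ell$. If $\ell\in\Lambda$, a nearby $\ell'\in N$ has $\ell\cdot x_{\ell'}\ge\ell\cdot c+r-\varepsilon$. If $\ell\notin\Lambda$, the goal or the sink attains $h(\ell)>\ell\cdot c+r$.

We can therefore let action $a$ at state $\ell$ lead to a random state with mean label $y_{\ell,a}$. We also choose an initial distribution with mean label $c$.

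**Checking the values.** Let $W_k(s)$ be $R$ times coordinate $k$ of the label of $s$. This is the correct value at the goal and the sink. At a decision state,

$$\gamma\,\mathbb E[W_k(s')\mid s,a]=W_k(s)+D_a(k).$$

Since $D_a(k)$ has mean zero under $p_k$, the function $W_k$ solves the Bellman equation of $\pi^k$. Hence $V^{\pi^k}=W_k$, the display equals $Q^{\pi^k}(s,a)$, and $J(\pi^k)=Rc_k$. ∎

All of our plans rest on one identity. For $i\ne j$ in the support of $\ell$ and $x\in\mathbb R^{\mathcal A}$,

$$q_i=x/\ell_i,\quad q_j=-x/\ell_j\quad\Longrightarrow\quad \ell_iD_a(i)+\ell_jD_a(j)=\langle p_j-p_i,x\rangle\ \text{ for all }a.\tag{3}$$

To describe an eventually periodic run, fix $m\ge2$ and $n\ge m+3$. Define the successor $k^+=k+1$ for $k<n$, and $n^+=m$. Two indices are *neighbors* if one is the successor of the other. The only cycle has length at least four, so no three indices are pairwise neighbors. We call $m-1$ and $n$ the *twins*, since both have successor $m$.

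A sequence $q_0,\dots,q_n$ defines a plan through $p_0=\beta$ and $p_{k+1}=\Phi(q_k)$ for $k<n$. This plan is *consistent* if $\Phi(q_{m-1})=\Phi(q_n)$ or $q_m=0$.

**Lemma 7 (Enforcement).** *Suppose that $\Phi$ is not self-greedy. Let $\ell$ have entries of both signs, and exclude the case in which its support is $\{0,1\}$ and $\ell_0>0$. Then some consistent plan enforces $\ell$.*

*Proof.* The support either contains two indices that are not neighbors, or consists of one pair of neighbors.

**Case 1: the support contains non-neighbors $i\neq j$.** Name them so that $j\ne0$, and so that $j$ is a twin if either is. By property 3, choose $u$ with $w=\Phi(u)-\beta\ne0$. Set $q_k=u$ when $k^+=j$. Define $q_i,q_j$ by (3) with $x=-\lambda w$, and set all other $q_k$ to zero.

Then $p_j=\Phi(u)$ and $p_i=\beta$. Hence $\ell\cdot D_a=-\lambda|w|^2+O(1)$, which is negative for large $\lambda$.

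If $j$ is not a twin, then neither is $i$, and $q_{m-1}=q_n$. If $j$ is a twin, then $m\notin\{i,j\}$ and $m^+\ne j$, so $q_m=0$. In both cases the plan is consistent.

**Case 2: the support is $\{i,j\}$ with $j=i^+$.** Choose $u,w$ with

$$\ell_i\langle\Phi(w)-\Phi(u),w\rangle<0 .$$

If $\ell_i<0$, take $u=0$ and use property 3. If $\ell_i>0$, then $i\ne0$ by hypothesis, and we take a violation. Set $q_k=u$ when $k^+=i$, and $q_k=w$ when $k^+=j$. Set $q_j=-(\ell_i/\ell_j)w$ and all other $q_k$ to zero.

Then $p_i=\Phi(u)$ and $p_j=\Phi(w)$. By (3) with $x=\ell_iw$, the plan enforces $\ell$. If $j$ is not a twin, then $q_{m-1}=q_n$. If $j$ is a twin, then $m\ne j$ and $m^+\notin\{i,j\}$ because $n\ge m+3$, so $q_m=0$. ∎

*Proof of Theorem 1.* (a) Let $T$ be the Bellman optimality operator with action distributions restricted to the range of $\Phi$, which contains $\beta$. It is a monotone $\gamma$-contraction, with a fixed point $V^*$. By (2) and the policy improvement theorem,

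$$V^{\pi_k}\le TV^{\pi_k}=T^{\pi_{k+1}}V^{\pi_k}\le V^{\pi_{k+1}}\le V^* .$$

Both claims follow.

(b) Choose $m\ge2$ and $P\ge4$ with $c_{k+P}=c_k$ for all $k\ge m$. Put $n=m+P-1$ and $c=(c_0,\dots,c_n)$. Take $r$ so small that every $v\in B(c,r)$ lies in $(0,1)^I$ and has $v_0<v_1$.

For $\ell\in\Lambda$, the point $v=c+r\ell$ satisfies $\ell\cdot v\ge h(\ell)$. This rules out three kinds of $\ell$:

- If $\ell\ge0$, then $\ell\cdot v<\ell\cdot\mathbf 1$.
- If $\ell\le0$, then $\ell\cdot v<0$.
- If the support is $\{0,1\}$ and $\ell_0>0$, then $\ell\cdot v<(\ell\cdot\mathbf 1)v_1\le h(\ell)$.

So Lemma 7 covers all of $\Lambda$, and Lemma 6 gives an MDP with consistent plans.

The run (1) starts at $\pi^0=\beta$. Suppose that some iterate has the same Q function as $\pi^k$. If $k<n$, the next iterate is $\pi^{k+1}$ by property 1. If $k=n$, consistency shows that the next iterate differs from $\pi^m$ only at states where $Q^{\pi^m}(s,\cdot)$ is constant. Then $V^{\pi^m}$ solves its Bellman equation, so it has the same values as $\pi^m$. The returns are therefore $Rc_0,\dots,Rc_n$, followed by $Rc_m,\dots,Rc_n$ repeated forever. ∎

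## Appendix C. Proofs of Propositions 2 and 3

*Proof of Proposition 2.* The rule is constant along each ray in $U$. We may replace $U$ by $U\cap(-U)$, since this set is dense and a violation in $U$ survives small perturbations.

One vector $u_1$ of the violation has $\Phi(u_1)\ne\beta$. By property 3, the nonzero linear function $\langle\Phi(u_1)-\beta,\cdot\rangle$ is nonnegative near $u_1$, so it is positive at $u_1$. Put $u_0=-u_1$. Applying property 3 at $u_0$ gives

$$\langle\Phi(u_1)-p,u_1\rangle>0\qquad\text{for }p\in\{\beta,\Phi(u_0)\}.\tag{4}$$

We repeat Lemma 7 so that all $q_k$ lie in $U$ and $\Phi(q_{m-1})=\Phi(q_n)$. The default vector is now $u_0$ instead of zero.

**Case 1.** Suppose that the support contains non-neighbors $i,j$ that are not two twins with coefficients of equal sign. Use $u=u_1$. By (4), $p_j\ne p_i$, so we may use any $w\in U$ with $\langle p_j-p_i,w\rangle>0$. If only $j$ is a twin, give the other twin the vector $w/\ell_j$. This changes neither $p_i$ nor $p_j$ and contributes $O(1)$. If both are twins, then $q_i$ and $q_j$ are already positive multiples of each other.

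**Case 2.** Suppose that the support is $\{i,j\}$ with $j=i^+$. Use the violation when $\ell_i>0$. When $\ell_i<0$, use $(u,w)=(u_0,u_1)$ and (4). If $j$ is a twin, copy $q_j$ to the other twin, where $\ell$ vanishes.

**Case 3.** The only common neighbor of the twins is $m$. So the remaining possibility is that the support is $\{m-1,n,m\}$ and the twins have coefficients of equal sign. Put $L=\ell_{m-1}+\ell_n\neq0$ and set

$$q_{m-2}=q_{n-1}=u,\qquad q_{m-1}=q_n=w,\qquad q_m=-(L/\ell_m)w .$$

Then $\ell\cdot D_a=L\langle\Phi(w)-\Phi(u),w\rangle$. One of the two choices of $(u,w)$ in Case 2 makes this negative.

In the resulting MDP, the run meets only finitely many Q vectors at decision states, and up to constants they all lie in $U$. Dividing the rewards by $R$ does not change the action distributions there. Neither does a sufficiently small perturbation of these vectors. ∎

*Proof of Proposition 3.* We use plans with $p_0=\beta$ and $p_{k+1}=(1-\omega)p_k+\omega\Phi(q_k)$. In an MDP from Lemma 6, the damped run then follows $\pi^0,\dots,\pi^n$. It remains to enforce $\Lambda$.

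Choose $w$ with $g=\langle\Phi(w)-\beta,w\rangle>0$, and let $G=\sup_q\langle\Phi(q)-\beta,w\rangle$. Choose $z$ with $\langle\Phi(z)-\beta,w\rangle>(1-\omega/2)G$, and choose a violation $(u',w')$. After $d$ consecutive rounds with the same $q$, the distribution is within total variation $(1-\omega)^d$ of $\Phi(q)$, whatever came before. We take $d$ large, depending only on $\omega$ and these choices, and put $k_0=2d+1$.

Choose $r$ so that every $v\in B(c,r)$ lies in $(0,1)^I$ and has $v_0<\dots<v_{k_0-1}$. As before, each $\ell\in\Lambda$ has both signs. Let $j$ be the last index in its support. Any $q_k$ not specified below is zero.

If $\ell_i<0$ for some $i<j$, use (3) with $x=\ell_iw$. This gives $\ell\cdot D_a=\ell_i\omega(1-\omega)^{j-i-1}g<0$.

Otherwise $\ell_j$ is the only negative entry. Then $j\ge k_0$, since $j<k_0$ would give $\ell\cdot v<(\ell\cdot\mathbf 1)v_j\le h(\ell)$ at $v=c+r\ell$. One of three cases applies.

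- *The support is $\{j-1,j\}$.* Set $q_k=u'$ for $k<j-1$, and use (3) with $i=j-1$ and $x=\ell_iw'$. Then $\ell\cdot D_a=\ell_i\omega\langle\Phi(w')-p_i,w'\rangle$, which is negative because $p_i$ is close to $\Phi(u')$.
- *The support contains $i$ with $d\le i\le j-2$.* Set $q_k=z$ for $k<i$ and take $x=\lambda w$. Then $\langle p_i-\beta,w\rangle\ge(1-\omega/2)G$. Since $q_{j-1}=0$, also $\langle p_j-\beta,w\rangle\le(1-\omega)G$. Hence $\ell\cdot D_a\le-\lambda\omega G/2+O(1)$.
- *The support contains $i<d$.* Set $q_k=w$ for $i<k<j$ and take $x=-\lambda w$. Then $p_i=\beta$ and $\langle p_j-\beta,w\rangle\ge g/2$. Hence $\ell\cdot D_a\le-\lambda g/2+O(1)$.

Taking $\lambda$ large in the last two cases completes the proof. ∎

## Appendix D. Proof of Theorem 4

Statement 1 implies statement 2 by Theorem 1(a), and statement 2 implies statement 3. If statement 3 holds, Theorem 1(b) shows that $\Phi$ is self-greedy. We deduce statement 1 from this.

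**Distinct values.** Put $t^*=1-1/|\mathcal A|$. For $t\ge t^*$, the distribution $F_t(q)$ is uniform on the maximizers of $q$, so we may assume that $t(q)\le t^*$. If $w$ has distinct entries, then $\langle F_t(w),w\rangle$ is strictly increasing on $[0,t^*]$.

Suppose that $u$ and $w$ both have distinct entries and $t(u)>t(w)$. Permute $u$ so that it is ordered like $w$, which preserves its pushforward distribution. Then $\Phi(u)=F_{t(u)}(w)$, so $(u,w)$ is a violation. Hence $t$ equals a constant $\tau$ on all vectors with distinct entries.

**Ties.** By (2), both $\langle\Phi(q),q\rangle$ and $\langle F_\tau(q),q\rangle$ are maxima of $\langle p,q\rangle$ over fixed sets of distributions. They are therefore continuous. They agree on a dense set, so they agree everywhere.

For $t<t'$, the distribution $F_t(q)$ is a proper mixture of $F_{t'}(q)$ and a distribution on values no larger than any that $F_{t'}(q)$ keeps. If $F_t(q)$ and $F_{t'}(q)$ have the same mean, both must keep only maximizers, and so they coincide. Thus $\Phi=F_\tau$ everywhere. Property 3 gives $\tau>0$. ∎

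## Appendix E. Proof of Theorem 5

**Upper bound.** Write $V_k=V^{\pi_k}$. For $t\in[\tau-\delta,\tau]$, the distribution $F_t(q)$ is a mixture that gives $F_\tau(q)$ weight $(1-\tau)/(1-t)\ge1-\eta$. Every $\pi_k$ satisfies $\pi_k\le\beta/(1-\tau)$, and $F_\tau$ maximizes over this set. Since Q values lie in $[0,H]$, we get $T^{\pi_{k+1}}V_k\ge V_k-\eta H$. Iterating $T^{\pi_{k+1}}$ gives $V_{k+1}\ge V_k-\eta H^2$. Every filter has mean value at least that of $\beta$, so

$$V_{k+1}=T^{\pi_{k+1}}V_{k+1}\ge T^{\pi_{k+1}}V_k-\eta H^2\ge T^\beta V_k-\eta H^2 .$$

Thus $e_k=\max_s(V_0(s)-V_k(s))_+$ satisfies $e_{k+1}\le\gamma e_k+\eta H^2$. Since $e_1=0$, we have $e_k\le\eta H^2\min(k-1,H)$. Together with $e_k\le H$, this proves the bound.

**The MDP.** For the lower bound, call one minus the reward the *cost*. The *loss* $W^\pi(s)$ is $1-\gamma$ times the expected discounted cost from $s$. Put $n=k-1$ and $L=\lceil2H\rceil$.

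There is an absorbing pit with cost $1$ and an absorbing state $s_0$ with cost $x_0$. Each stage $i=1,\dots,n$ is a cycle of $L$ *forks*, the first of which is $s_i$, followed by $L$ *ledges*. The initial state is $s_n$. The actions in stage $i$ are as follows.

- At every state, *continue* moves along the cycle at cost $z_i$.
- At a fork, *leave* moves to $s_{i-1}$ at cost $0$. Its behavior probability is $\frac12$.
- At a ledge, *fall* moves to the pit at cost $z_i$. Its behavior probability is $\tau$.

Consider a policy that starts at $s_i$, never leaves, and falls with probability $\eta$ at each ledge. Let $\theta=\mathbb E\gamma^S$, where $S$ is its arrival time in the pit. Its loss is $\theta+(1-\theta)z_i$. Define

$$x_0=\theta/8,\qquad z_i=\gamma^2x_{i-1},\qquad x_i=\theta+(1-\theta)z_i .$$

Both sequences are strictly increasing and below $1$, and $z_i\ge\theta/2$ for $i\ge2$. From $\gamma^H\ge\frac14$ and $2L\le5H$,

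$$\theta\ge\gamma^{2L}\big(1-(1-\eta)^L\big)\ge2^{-11}\min(1,\eta H).\tag{5}$$

The assumptions on $\eta$ and $H$ then give $H2^{-L}\le2^{11-H}\theta\le\theta/16$.

**The levels.** We use level $\tau$ everywhere, except that $\pi_{j+1}$ uses level $\tau-\delta$ at the ledges of stage $j$. At a ledge, continuing is always strictly better than falling. So $\pi_1$ never falls, and $\pi_{j+1}$ falls only in stage $j$, with probability $\eta$ at each ledge. At a fork, the filter keeps only the strictly better action, because $\tau\ge\frac12$.

Under a policy $\pi$, leaving stage $i$ has loss $M_i=\gamma W^\pi(s_{i-1})$. The loss of continuing at a fork is a convex combination of $z_i$, $M_i$ and $1$. It has positive weight on $z_i$, and no weight on $1$ if $\pi$ never falls in stage $i$. We obtain two rules.

- (i) If $z_i>M_i$, the next policy leaves at every fork of stage $i$.
- (ii) If $z_i<M_i$ and $\pi$ never falls in stage $i$, the next policy continues at every fork of stage $i$.

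**The behavior.** Start $\beta$ at $s_i$. It enters the first ledge of a stage at any given time with probability at most $2^{-L}$. So all costs from the first such entry onward add at most $H2^{-L}$ to its loss. Before that entry, each step has expected cost at most $\max(z_i/2,x_0)$. Hence

$$W^\beta(s_i)\le\max(z_i/2,\theta/8)+\theta/16 .$$

This is less than $z_{i+1}$ for $1\le i<n$, so by (i), $\pi_1$ leaves in every stage after the first. The same bound gives $W^\beta(s_n)\le\frac9{16}x_n$.

**The run.** We claim that under $\pi_{j+1}$, for $0\le j<n$,

$$M_{j+1}=\gamma x_j,\qquad M_i\le\gamma^2x_j\quad\text{for }i\ge j+2 .$$

For $j=0$ this holds because $W^{\pi_1}(s_1)$ is a convex combination of $z_1$ and $\gamma x_0$, and so is at most $\gamma x_0$.

Given the claim for $j$, we have $z_{j+1}<M_{j+1}$, and $z_i>M_i$ for $i\ge j+2$. By (i) and (ii), $\pi_{j+2}$ continues at the forks of stage $j+1$ and leaves in all later stages. Its loss at $s_i$ is therefore $\gamma^{i-j-1}x_{j+1}$ for $i\ge j+1$. This proves the claim for $j+1$. At $j=n-1$ it gives $W^{\pi_k}(s_n)=x_n$.

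**The size of the loss.** Put $\rho=(1-\theta)\gamma^2$, so that $1-\rho\le\theta+2/H$. Then

$$x_n\ge\theta\,\frac{1-\rho^n}{1-\rho}\ge\frac\theta2\min\Big(n,\frac1{1-\rho}\Big)\ge\frac16\min\{1,\theta\min(n,H)\}.$$

By (5), this is at least $2^{-11}\Delta_k/6$. Finally,

$$(1-\gamma)\big(J(\beta)-J(\pi_k)\big)=x_n-W^\beta(s_n)\ge\tfrac7{16}x_n\ge2^{-15}\Delta_k .\qquad∎$$
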